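# Simultaneous Double Q-learning without Discounting: Exact Conditions for Learning the Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous double Q-learning (SDQ) trains two estimators on the same samples. It differs from Q-learning only because they start from different values, and discounting erases that difference. This paper asks what happens when the discount factor is one. We show that the difference can survive forever and hold both estimators on a suboptimal policy. In every communicating Markov decision process, the learned gain (average reward) exists almost surely. It is either optimal or the common gain of two disjoint recurrent classes, and the loss is at most half the span of the initial disagreement. SDQ always learns the optimal gain if and only if the process is unichain. We also find the exact condition for the original double Q-learning, whose obstruction is a recurrent class of even period. The two algorithms are thereby separated: SDQ succeeds for almost every reward function, while the original can fail on an open set of rewards. Every strict mixture of their targets always succeeds.

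## 1. Introduction

Q-learning [2] is a basic algorithm of reinforcement learning. Its target maximizes over noisy estimates and therefore tends to be too large. Double Q-learning [3] counters this with two estimators, one choosing the action and the other evaluating it. A coin decides which of them is updated.

Na and Lee [1] introduced SDQ, which removes the coin and exchanges the two roles. Given a transition $(s,a,r,s')$, it performs

$$Q^A(s,a)\leftarrow Q^A(s,a)+\alpha\{r+\gamma Q^A(s',\arg\max_b Q^B(s',b))-Q^A(s,a)\}$$

together with the mirror update of $Q^B$. If $Q_0^A=Q_0^B$, this is Q-learning, so they initialize the estimators at random. They exchange the roles in order to make a switching system analysis possible.

For $\gamma<1$, the disagreement $Q^A-Q^B$ contracts, and neither the initialization nor the assignment of roles affects what is eventually learned. At $\gamma=1$, the decay rate $\rho=1-\alpha d_{\min}(1-\gamma)$ of [1] equals one. Q-learning survives this loss of contraction: its average-reward versions converge in every communicating Markov decision process (MDP) [8]. This suggests a question.

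*Without discounting, does SDQ forget the disagreement it was given, and if not, what does it learn?*

The contributions are as follows.

(a) We prove that the learned gain $g$ exists almost surely and describe its possible values. If $g^*$ is the optimal gain, SDQ satisfies the sharp bound
$$g\ \ge\ g^*-\tfrac12\operatorname{sp}(Q_0^A-Q_0^B).$$

(b) We characterize the transition kernels on which SDQ always learns $g^*$, and those on which the original double Q-learning does. Both directions are proved for the stochastic algorithms themselves.

(c) We show that the exchange of roles matters. SDQ can fail only on a null set of rewards, whereas the original algorithm can fail on an open set, even from zero initial values. Mixing the two targets removes all failures.

## 2. Related works

The convergence of double Q-learning is studied in [3], its finite-time error in [4], and its asymptotic mean-squared error in [5]. These works and [1] assume $\gamma<1$. The proofs in [1,3,4] first use the discount to control the disagreement, and then compare with Q-learning. Inequality (4) below comes from that line of work. Ren et al. [11] find suboptimal fixed points of discounted double Q-learning caused by persistent approximation error. Our examples have no approximation error. We know of no earlier convergence theorem for either double algorithm under the average-reward criterion.

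For a single estimator, Abounadi, Bertsekas and Borkar [6] treat unichain MDPs. Wan, Naik and Sutton [7] enlarge the family of algorithms, and Wan, Yu and Sutton [8] prove convergence in weakly communicating MDPs. Rates appear in [9,10], and [9] explains why step-sizes should depend on visit counts. Thus the unichain assumption proved removable for Q-learning. We show that for SDQ it is necessary.

The closest phenomenon we know is that multichain policy iteration can cycle when its relative values are normalized badly [12]. On the technical side, our boundedness proof follows the idea of Borkar and Meyn [14] of comparing with the zero-reward dynamics, and our limit trajectories are of the kind used in [13]. All the estimates needed are proved here.

## 3. Preliminaries

### 3.1 Markov decision problem

Let $\mathcal S$ be a finite state space and $\mathcal X$ the finite set of state–action pairs. Action sets may depend on the state. The kernel is $P(s'|x)$, and the reward $r(x,s')$ has mean $R(x)$. A *successor* of $x$ is a state $s'$ with $P(s'|x)>0$. We write
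$$(Pv)(x)=\sum_{s'}P(s'|x)v(s'),\qquad (MQ)(s)=\max_aQ(s,a),\qquad \operatorname{sp}(y)=\max y-\min y,$$
and $\|\cdot\|$ is the maximum norm.

A *recurrent class* is a set of states, with one action chosen at each, that is closed and irreducible under these actions. Its *gain* is its stationary average reward. It is *even* if its period is even. The kernel is

- *communicating* if each state can be reached from every other;
- *unichain* if no two recurrent classes have disjoint state sets;
- *bipartite* if the states have a two-colouring that every possible transition changes.

In a communicating MDP, the optimal average reward $g^*$ is the largest gain of a recurrent class. If
$$R+PMq-q=g\mathbf 1, \tag{1}$$
then $g=g^*$ and every policy greedy for $q$ attains $g^*$ [15, Chapters 8–9].

### 3.2 Assumption and definition

**Assumption 1.** The kernel is communicating. The samples $(x_k,s_k')$ are i.i.d., with $x_k\sim d$, $s_k'\sim P(\cdot|x_k)$ and $\min_xd(x)>0$.

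**Assumption 2.** The step-size is $\beta_k(x)=c/(n_0+n_k(x))$, where $n_k(x)$ counts the visits to $x$ before time $k$, $c>0$ and $n_0>2c$.

For $i\in\{A,B\}$, let $\bar i$ be the other index. Put $Z_k=(Q_k^A,Q_k^B)$ and $\Delta_k=Q_k^A-Q_k^B$. The span of $Z_k$ is taken over the entries of both tables.

## 4. SDQ without discounting

### 4.1 Algorithm

Let $\pi_k^i$ be greedy for $Q_k^i$, with ties broken by any rule depending on the past. For $\sigma\in[-1,1]$, define
$$V_k^i(s)=Q_k^i(s,\pi_k^{\bar i}(s)),\qquad U_k^i=\tfrac{1+\sigma}2V_k^i+\tfrac{1-\sigma}2V_k^{\bar i}.$$
The sampled entries are updated by
$$Q_{k+1}^i(x_k)=Q_k^i(x_k)+\zeta_k^i\beta_k(x_k)\{r(x_k,s_k')+U_k^i(s_k')-Q_k^i(x_k)\}. \tag{2}$$

Under *simultaneous updating*, $\zeta_k=(1,1)$. Under *random selection*, an independent fair coin chooses $\zeta_k=(2,0)$ or $(0,2)$. SDQ is $\sigma=1$ with simultaneous updating. The original double Q-learning is $\sigma=-1$ with random selection. Statements that mention only $\sigma$ cover both ways of updating.

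As in undiscounted value iteration, the learned gain is the growth rate of the tables. Remark 4.5 covers the version that subtracts a reference value.

### 4.2 Example

Let $\sigma=\pm1$ and $\lambda\in(0,2)$. There are three states, $0$, $+$ and $-$.

- At $0$, the action $\mathrm{go}_\pm$ leads to $\pm$ with reward $0$. The action *work* stays at $0$ with reward $\lambda$.
- At $\pm$, the action *return* leads to $0$ with reward $-1$. The action *idle* has reward $0$. It stays put if $\sigma=1$ and leads to $\mp$ if $\sigma=-1$.

Here $g^*=\lambda$. Consider the following tables $\hat Z$.

| | $\mathrm{go}_\pm$ | work | idle at $\pm$ | return |
|---|---|---|---|---|
| $\hat Q^A$ | $\pm1$ | $\lambda-1$ | $\pm\sigma$ | $-2$ |
| $\hat Q^B$ | $\mp1$ | $\lambda-1$ | $\mp\sigma$ | $-2$ |

At state $0$, each estimator prefers the destination that the other values at $-1$. Hence $U^A(0)=U^B(0)=-1$, and neither chooses to work. Also $U^A(\pm)=\pm1=-U^B(\pm)$, so every temporal difference vanishes.

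Let $\eta=\frac12\min(1,2-\lambda)$. In the ball $\|Z-\hat Z\|<\eta$ the greedy policies are those of $\hat Z$. An update replaces an entry of $Z-\hat Z$ by a convex combination of its entries, so the ball is invariant. This holds for any order of updates and any step-sizes in $[0,1]$. Both greedy policies have gain $0$ forever.

### 4.3 Convergence results

**Theorem 4.1.** Almost surely, $\sup_k\operatorname{sp}(Z_k)<\infty$, and there is a random number $g$ such that
$$\frac{Q_k^i(x)}{c\log k}\longrightarrow g\qquad\text{for all }i,x.$$
Moreover, at least one of the following holds.

1. $g=g^*$, $\operatorname{sp}(\Delta_k)\to0$, and both greedy policies are gain-optimal for all large $k$.
2. $\sigma=1$, and $g$ is the common gain of two disjoint recurrent classes.
3. $\sigma=-1$, and $g$ is the gain of an even recurrent class.

For SDQ, $g\ge g^*-\frac12\operatorname{sp}(\Delta_0)$.

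The proof is given in Appendix B. The constant $\frac12$ is optimal, since the example has $\operatorname{sp}(\hat Q^A-\hat Q^B)=4$ and loses any prescribed $\lambda<2$.

Call the algorithm *consistent on $P$* if $g=g^*$ almost surely for all rewards, initial tables and step-size parameters.

**Theorem 4.2.** Let $P$ be communicating.

1. For $\sigma=1$, the algorithm is consistent on $P$ if and only if $P$ is unichain.
2. For $\sigma=-1$, it is consistent on $P$ if and only if either $P$ has no even recurrent class, or $P$ is both bipartite and unichain.
3. For $|\sigma|<1$, it is consistent on every such $P$.

When the condition in 1 or 2 fails, there are rewards and initial tables such that, for every $c<1/4$, the probability that $g<g^*$ tends to one as $n_0\to\infty$.

The proof is given in Appendix C. The next theorem shows that the two kinds of failure differ in robustness.

**Theorem 4.3.** Fix any $c$ and $n_0$.

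1. Let $\sigma=1$. For each communicating kernel, and every reward outside a finite union of hyperplanes, alternative 1 of Theorem 4.1 holds almost surely from all initial tables.
2. There is a deterministic communicating kernel with three states, and a nonempty open set of rewards, on which the original double Q-learning started from $Q_0^A=Q_0^B=0$ has $g<g^*$ with positive probability.

Sparse rewards often lie in the exceptional set of part 1, since two disjoint zero-reward cycles have equal gains. For such rewards, failure can be the typical outcome of random initialization.

**Proposition 4.4.** For any $c,n_0$ and $\varepsilon>0$, there is a deterministic communicating MDP on which SDQ, with uniform sampling and independent uniform $[0,1]$ initial entries, has $g<g^*$ with probability at least $1-\varepsilon$.

Both results are proved in Appendix D.

**Remark 4.5 (reference values).** Suppose that, as in [6], a fixed convex combination $f(Z_k)$ of the entries is subtracted inside the braces of (2). Then $Z_k$ is almost surely bounded, and Theorem 4.1 holds with $g=\lim_k(\log k)^{-1}\sum_{j<k}f(Z_j)/(j+n_0)$. See Appendix B.4. The tables $\hat Z-f(\hat Z)\mathbf 1$ of the example remain fixed under every update.

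**Remark 4.6 (discounts near one).** Run the example with $\gamma<1$. Inside the ball, an update of size $\beta$ increases $\|Z-\hat Z\|$ by at most $(1-\gamma)\beta$. From within $\eta/2$ of $\hat Z$, both estimators therefore reject the optimal action until the step-sizes sum to $\eta/(2(1-\gamma))$. Under Assumption 2, this takes $\exp(\Omega(1/(1-\gamma)))$ samples.

#### 4.3.1 Comparative convergence analysis

| Algorithm at $\gamma=1$ | Consistent on a communicating kernel when | Rewards allowing failure |
|---|---|---|
| Q-learning (cf. [8]) | always | none |
| SDQ | unichain | a null set |
| Double Q-learning | no even class, or bipartite and unichain | may contain an open set |
| Mixed target, $-1<\sigma<1$ | always | none |

The mixed target needs no extra samples or tables. Each of its two terms still selects with one estimator and evaluates with the other.

## 5. Framework for convergence analysis

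### 5.1 Switching system model

Put $\alpha_k=c/(k+n_0)$ and $t_k=\sum_{j<k}\alpha_j$, so that $t_k\sim c\log k$. Let $F_k=(R+PU_k^i-Q_k^i)_{i=A,B}$, and let $B_k$ be diagonal with entries $d(x)\beta_k(x)$ in both tables. Then
$$Z_{k+1}=Z_k+B_kF_k+w_k=Z_k+\alpha_kF_k+\epsilon_k, \tag{3}$$
where $w_k$ is a martingale difference and $\epsilon_k=(B_k-\alpha_kI)F_k+w_k$. The drift is affine in $Z_k$ once the mode $(\pi_k^A,\pi_k^B)$ is fixed.

### 5.2 Error system

Let $\delta_k=V_k^A-V_k^B$. Greediness gives
$$\Delta_k(s,\pi_k^B(s))\le\delta_k(s)\le\Delta_k(s,\pi_k^A(s)), \tag{4}$$
and (3) gives
$$\Delta_{k+1}=\Delta_k+\alpha_k(\sigma P\delta_k-\Delta_k)+\epsilon_k^A-\epsilon_k^B. \tag{5}$$

**Proposition 5.1.** Almost surely, $G:=1+\sup_k\operatorname{sp}(Z_k)$ is finite and $\|\Delta_k\|$ converges. If $\sigma=1$, then $\max\Delta_k$ and $\min\Delta_k$ also converge.

### 5.3 Limit system

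Interpolate linearly, with $Z(t_k)=Z_k$. A *limit trajectory* is a locally uniform limit $z=(q^A,q^B)$ on $\mathbb R$ of $Z(T_n+\cdot)-b_n\mathbf 1$, where $T_n\to\infty$ and $b_n\in\mathbb R$.

**Proposition 5.2.** Almost surely, every sequence $T_n\to\infty$ has a subsequence producing a limit trajectory. Every limit trajectory is Lipschitz, has span at most $G$, and satisfies almost everywhere
$$\dot q^i=R+P\big(\tfrac{1+\sigma}2v^i+\tfrac{1-\sigma}2v^{\bar i}\big)-q^i,\qquad v^i(s)=\sum_a\mu^{\bar i}(s,a)q^i(s,a). \tag{6}$$
Here $\mu^i(s,\cdot)$ is a time-dependent probability vector on the maximizers of $q^i(s,\cdot)$.

Both propositions are proved in Appendix A. System (6) is not the Q-learning flow. We will see, however, that it agrees with that flow on the coordinates where the disagreement is largest. The next lemma, proved in Appendix B.1, shows that this is enough to determine the gain.

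**Lemma 5.3.** In any finite MDP, let $y:\mathbb R\to\mathbb R^{\mathcal X}$ be Lipschitz with bounded span, and put $J=R+PMy-y$. Let $Y(t)\subseteq\mathcal X$ be nonempty and nonincreasing in $t$. Suppose that for almost every $t$ and every $x\in Y(t)$:

1. $\dot y(x)=J(x)$;
2. each successor $s$ of $x$ has an action $a$ maximizing $y(s,\cdot)$ with $(s,a)\in Y(t)$.

Then there is a constant $g$ with $J(x,t)=g$ for all $t$ and all $x\in Y(t)$.

## 6. Analysis process

### 6.1 Overall plans

**Step 1.** Comparison systems bound the disagreement, and then the span of the tables.

**Step 2.** The two tables are viewed as one table on a doubled MDP. The coordinates of largest disagreement satisfy Lemma 5.3. They contain two disjoint classes if $\sigma=1$ and an even class if $\sigma=-1$.

**Step 3.** There are finitely many classes, so all limit trajectories have the same gain.

**Step 4.** For the converse, a harmonic function separating the classes gives a suboptimal fixed point. This fixed point has tied actions. An invariant cone keeps the ties broken in the required direction despite the noise.

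## 7. Conclusion

Without discounting, the disagreement between two estimators can be stored in two disjoint recurrent classes under SDQ, or in one even class under the original algorithm. These are the only obstructions to learning the optimal gain, and a mixed target removes both.

The results are asymptotic and use i.i.d. sampling. The converse for arbitrary kernels uses $c<1/4$, although the explicit counterexamples allow every $c$. Finite-time bounds, and the exact criterion for a fixed $c\ge1/4$, remain open.

## Appendix A. Boundedness and the limit system

In this appendix, $C$ is an almost surely finite constant that does not depend on time indices. Put $G_k=1+\max_{j\le k}\operatorname{sp}(Z_j)$.

### A.1 Noise and comparison estimates

We have $\|F_k\|\le CG_k$ and $\|w_k\|\le CG_k\max_x\beta_k(x)$, with deterministic constants. Almost surely $n_k(x)=d(x)k+O(k^{2/3})$. Hence $\beta_k(x)=O(1/k)$ and $\|B_k-\alpha_kI\|=O(k^{-4/3})$.

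It follows that $\sum_kk^{1/4}\epsilon_k/G_k$ converges almost surely: its drift part is absolutely summable, and its martingale part has summable conditional variances. Sum by parts twice, first with the decreasing weights $k^{-1/4}$ and then with the increasing weights $G_k$. This gives
$$\Big\|\sum_{j=l}^{k-1}\epsilon_j\Big\|\le Cl^{-1/4}G_k\qquad(1\le l\le k). \tag{7}$$

**Lemma A.1.** Let $H$ preserve order and commute with the addition of constants. Suppose that, for $l\le j<k$,
$$y_{j+1}\le y_j+\alpha_j(H(y_j)-y_j+p\mathbf 1)+\epsilon_j',$$
where $p\ge0$ and $\epsilon'$ satisfies (7). Let $\bar y_l=y_l$ and $\bar y_{j+1}=\bar y_j+\alpha_j(H(\bar y_j)-\bar y_j)$. With $T=t_k-t_l$,
$$y_k\le\bar y_k+\big(Tp+C(1+T)l^{-1/4}G_k\big)\mathbf 1.$$
The symmetric statement holds for lower bounds.

*Proof.* Let $E$ be the bound in (7), and put $\tilde y_j=y_j-\sum_{m=l}^{j-1}\epsilon_m'$. Since $H$ is nonexpansive,
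$$\tilde y_{j+1}\le(1-\alpha_j)\tilde y_j+\alpha_jH(\tilde y_j)+\alpha_j(p+2E)\mathbf 1.$$
Induction gives $\tilde y_k\le\bar y_k+T(p+2E)\mathbf 1$. ∎

Take $H(y)=(\max y)\mathbf 1$ and $p=0$, and apply the lemma on the blocks $[2^ml,2^{m+1}l]$, each of which has $T\le c$. Summing the errors shows that
$$y_{j+1}\le(1-\alpha_j)y_j+\alpha_j(\max y_j)\mathbf 1+\epsilon_j'\ \ (j\ge l)\quad\Longrightarrow\quad\max y_k\le\max y_l+Cl^{-1/4}G_k. \tag{8}$$

### A.2 Proof of Proposition 5.1

By (4) and (5), estimate (8) applies to $y=(\Delta,-\Delta)$. Thus
$$\|\Delta_k\|\le\|\Delta_l\|+Cl^{-1/4}G_k. \tag{9}$$
If $\sigma=1$, it also applies to $\Delta$ and $-\Delta$ separately.

Consider the comparison recursion with $H=PM$. It does not increase the span. We claim that it contracts the span over a bounded time.

Normalize so that $\min\bar y_l=0$ and $\max\bar y_l=1$. All later entries lie in $[0,1]$. Divide time into blocks of $t$-length between $1$ and $2$, and let $p_0$ be the smallest positive transition probability. Since $\alpha_j\le1/2$, an entry retains at least the fraction $e^{-4}$ of its value throughout a block. So if $M\bar y(s)\ge a$ at the start of a block, every pair with successor $s$ has value at least $\theta a$ at its end, where $\theta=(1-e^{-1})p_0e^{-4}$. By communication, all entries are at least $\theta^{|\mathcal S|}$ after $|\mathcal S|$ blocks. The span has therefore contracted by the factor $1-\theta^{|\mathcal S|}$.

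Greediness gives $\|U_j^A-MQ_j^A\|\le2\|\Delta_j\|$. Hence Lemma A.1 applies to $Q^A$ from both sides, with $H=PM$ and $p=\|R\|+2\max_{l\le j\le k}\|\Delta_j\|$. Apply it on successive groups of $|\mathcal S|$ blocks, sum the geometric series, and use (9). Since $\operatorname{sp}(Z)\le\operatorname{sp}(Q^A)+2\|\Delta\|$, we obtain
$$G_k\le C(G_l+l^{-1/4}G_k). \tag{10}$$

Fixing $l$ with $Cl^{-1/4}\le1/2$ bounds $G_k$. Then (9) gives $\limsup\|\Delta_k\|\le\liminf\|\Delta_k\|$. When $\sigma=1$, the same argument treats $\max\Delta_k$ and $\min\Delta_k$. ∎

### A.3 Proof of Proposition 5.2

By (3), (7) and Proposition 5.1, increments of $Z(\cdot)$ are integrals of a bounded drift, up to errors tending to zero. The Arzelà–Ascoli theorem gives a Lipschitz limit along a subsequence.

Along a further subsequence, the indicators of the greedy actions converge weak-* in $L^\infty$ to some $\mu^i$. Products of these indicators with the locally uniformly convergent tables pass to the limit. This gives (6). It also gives $\sum_a\mu^i(s,a)q^i(s,a)=Mq^i(s)$, which is the support condition. ∎

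## Appendix B. The learned gain

### B.1 Proof of Lemma 5.3

Let $J^+(t)$ and $J^-(t)$ be the maximum and minimum of $J$ on $Y(t)$. Almost everywhere, the derivative of $My(s)$ equals $\dot y(s,a)$ for every maximizer $a$. The hypotheses therefore give
$$J^-\le\dot J(x)+J(x)\le J^+\qquad(x\in Y(t)).$$

Thus $J^+$ is nonincreasing on each of the finitely many intervals where $Y$ is constant. It can only drop when $Y$ shrinks. Likewise, $J^-$ is nondecreasing. Both are bounded, so they have limits $g^\pm$ as $t\to-\infty$.

If $x\in Y(t)$, then $x\in Y(t')$ for all $t'\le t$. Integrating $\dot J(x)\le g^+-J(x)$ gives
$$0\le g^+-J(x,t')\le e^{t-t'}\big(g^+-J(x,t)\big).$$
The symmetric estimate holds for $g^-$.

Fix $T$, and let $x,x'$ attain $J^+(t),J^-(t)$. Over $[t-T,t]$, the difference $y(x)-y(x')$ grows by $T(g^+-g^-)-o(1)$ as $t\to-\infty$. The span is bounded and $T$ is arbitrary, so $g^+=g^-$. Finally, $g^-\le J^-\le J^+\le g^+$ at all times. ∎

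### B.2 The gain of a limit trajectory

We show that every limit trajectory has a coordinate of constant slope, and we identify that slope. Write $\Delta^i=q^i-q^{\bar i}$ and $\delta^i=v^i-v^{\bar i}$. Then
$$\delta^i(s)=\big(v^i(s)-Mq^i(s)\big)+\sum_a\mu^i(s,a)\Delta^i(s,a), \tag{11}$$
and the first term is nonpositive.

**Case 1: $\Delta_k\to0$, or $\sigma=1$ and $\operatorname{sp}(\Delta_k)\to0$.**

This case always holds if $|\sigma|<1$. Indeed, on a limit trajectory $\|\Delta^A\|$ is the constant $D=\lim\|\Delta_k\|$. By (6), $\Delta^A(t)=\sigma\int_0^\infty e^{-u}P\delta^A(t-u)\,du$. So (11) gives $D\le|\sigma|D$.

In Case 1, $q^A$ and $q^B$ have the same maximizers, and (6) becomes $\dot q^i=R+PMq^i-q^i$. Lemma 5.3 with $Y=\mathcal X$ shows that $q^i(t)$ solves (1). The slope is therefore $g^*$.

A policy that is greedy for $Q_k^i$ infinitely often is greedy for $q^i(0)$ on some limit trajectory, and so is gain-optimal.

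**Case 2: otherwise.** Then $\sigma=\pm1$.

Put $i'=i$ if $\sigma=1$ and $i'=\bar i$ if $\sigma=-1$. The *doubled MDP* has states $(s,i)$. Its pair $(x,i)$ earns $R(x)$ and moves to $(s',i')$ with probability $P(s'|x)$. We regard $z$ as a single table on this MDP.

Define
$$D_i=\lim_k\max(Q_k^i-Q_k^{\bar i})\quad(\sigma=1),\qquad D_A=D_B=\lim_k\|\Delta_k\|\quad(\sigma=-1).$$
Then $D_{i'}=D_i$, $D_A+D_B>0$ and $\Delta^i\le D_i$. By (11), also $\delta^i\le D_i$. The set
$$Y(t)=\{(x,i):\Delta^i(x,t)=D_i\}$$
is nonempty, and it meets both copies when $\sigma=1$.

Equation (6) gives $\dot\Delta^i=P\delta^{i'}-\Delta^i$. Hence $e^t(D_i-\Delta^i(x,t))$ is nonnegative and nondecreasing, so $Y(t)$ is nonincreasing.

For almost every $t$ and every $(x,i)\in Y(t)$, we have $\dot\Delta^i(x)=0$. This forces $\delta^{i'}(s)=D_{i'}$ at each successor $s$ of $x$. By (11), $v^{i'}(s)=Mq^{i'}(s)$, and $\mu^{i'}(s,\cdot)$ is supported on maximizing actions whose coordinates lie in $Y(t)$. These are the two hypotheses of Lemma 5.3 for the doubled MDP.

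Let $g$ be the constant from that lemma. Any coordinate in the nonempty set $\bigcap_tY(t)$ has slope $g$.

Fix one of these times $t$. Let $S_i$ be the set of $s$ such that $(s,i)$ is a successor of an element of $Y(t)$. On $S_i$ we have $\delta^i=D_i$. Since $\delta^A+\delta^B=0<D_A+D_B$, the sets $S_A$ and $S_B$ are disjoint.

At $s\in S_i$, choose a maximizing action $\pi(s)$ whose coordinate lies in $Y(t)$, and put $h(s)=Mq^i(s)$. Then $\pi$ moves $S_i$ into $S_{i'}$, and
$$h(s)+g=R(s,\pi(s))+(Ph)(s,\pi(s)).$$
So every recurrent class of $\pi$ in $S_A\cup S_B$ has gain $g$. If $\sigma=1$, each of $S_A$ and $S_B$ contains such a class. If $\sigma=-1$, such a class alternates between them and is even.

### B.3 Proof of Theorem 4.1

The slopes just found lie in the finite set $\Gamma$ of gains of recurrent classes. On a limit trajectory of slope $g'$, each coordinate increases over $[0,T]$ by an amount within $2G$ of $g'T$.

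For one fixed coordinate, put $\varphi_T(t)=(Z(t+T)-Z(t))/T$. By Proposition 5.2, $\varphi_T(t)$ is eventually within $3G/T$ of $\Gamma$. Choose $T$ so that distinct elements of $\Gamma$ are more than $6G/T$ apart. By continuity, $\varphi_T$ eventually stays within $3G/T$ of a single $g\in\Gamma$. Every limit trajectory therefore has slope $g$.

Now $\limsup_t|\varphi_T(t)-g|\le2G/T$ for every $T$, which implies $Z(t)/t\to g\mathbf 1$. The three alternatives follow from B.2.

For SDQ,
$$\Delta_{k+1}(x_k)=(1-\beta_k(x_k))\Delta_k(x_k)+\beta_k(x_k)\delta_k(s_k'),$$
so $\operatorname{sp}(\Delta_k)\le\operatorname{sp}(\Delta_0)$ by (4). Put $\bar q=(q^A+q^B)/2$. At each state,
$$v^A+v^B=Mq^A+Mq^B-\sum_a(\mu^A-\mu^B)\Delta^A\ge2M\bar q-\operatorname{sp}(\Delta_0).$$

Let $\nu$ be the stationary state–action distribution of an optimal class. Then $\nu R=g^*$ and $\nu PM\bar q\ge\nu\bar q$. Equation (6) gives $\frac d{dt}\nu\bar q\ge g^*-\frac12\operatorname{sp}(\Delta_0)$, which proves the bound. ∎

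### B.4 Proof of Remark 4.5

Write $f_k=f(Z_k)$ and add $\max_{j\le k}|f_j|$ to $G_k$. The shifted tables $Z_k+\sum_{j<k}\alpha_jf_j\mathbf 1$ obey the last form of (3), with noise satisfying (7). So their span obeys the bound in (10). Moreover,
$$f_{k+1}=(1-\alpha_k)f_k+\alpha_kf(F_k)+f(\epsilon_k).$$
Summation by parts gives $|f_k|\le|f_l|+\max_{l\le j\le k}\|F_j\|+Cl^{-1/4}G_k$. Hence (10) holds for the enlarged $G_k$. The rest of the proof applies to the shifted tables. ∎

## Appendix C. Proof of Theorem 4.2

If $P$ is bipartite, exchange the names of the two tables at all states of one colour. This turns (2) with $\sigma=-1$ into (2) with $\sigma=1$, and a selection coin remains fair and independent. The two algorithms are thus equivalent on bipartite kernels. All the sufficiency statements now follow from Theorem 4.1.

For necessity, two cases remain.

- $\sigma=1$, and there are disjoint classes $\mathcal C_+$ and $\mathcal C_-$.
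- $\sigma=-1$, $P$ is not bipartite, and there is an even class. Let $\mathcal C_\pm$ be its two alternating halves.

Put $\mathcal C=\mathcal C_+\cup\mathcal C_-$, and let $\pi_0$ be the policy on $\mathcal C$.

### C.1 A suboptimal fixed point

Set $\phi=\pm1$ on $\mathcal C_\pm$. Elsewhere set $\phi(s)=\mathbb E_s[\sigma^\tau\phi(s_\tau)]$, where actions are uniform and $\tau$ is the hitting time of $\mathcal C$. Define
$$\partial(s,a)=(P\phi)(s,a)-\sigma\phi(s).$$
Then $|\partial|\le2$ and $\partial(s,\pi_0(s))=0$ on $\mathcal C$. Outside $\mathcal C$, $\partial(s,\cdot)$ has average zero.

An *exit* is a pair at a state of $\mathcal C$ with $\partial\ne0$.

- If $\sigma=1$, each of $\mathcal C_\pm$ has an exit. Otherwise the corresponding set $\{\phi=\pm1\}$ would be a proper set closed under all actions. Mark one exit in each class.
- If $\sigma=-1$, there is an exit. Otherwise $\{|\phi|=1\}$ would be closed under all actions, with every transition reversing the sign of $\phi$, and $P$ would be bipartite. Mark one exit.

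The *allowed* actions are those of $\pi_0$, the marked exits, and all actions outside $\mathcal C$. Let $\pi^A$ maximize and $\pi^B$ minimize $\partial$ over the allowed actions. Make the same choice for both wherever all allowed actions have $\partial=0$. Thus $\partial(s,\pi^A(s))\ge0\ge\partial(s,\pi^B(s))$.

Define rewards, depending only on the pair, by
$$R=\begin{cases}|\partial|&\text{on pairs used by }\pi^A\text{ or }\pi^B,\\-\varepsilon&\text{on the other allowed pairs},\\-3&\text{otherwise.}\end{cases}$$
The policy that is uniform over allowed actions uses a marked exit in each of its recurrent sets. Its average reward is therefore positive at $\varepsilon=0$. Fix $\varepsilon>0$ small enough that $g^*>0$.

Put $\hat Q^A=R+P\phi$ and $\hat Q^B=R-P\phi$, that is,
$$\hat Q^A=\sigma\phi+R+\partial,\qquad\hat Q^B=-\sigma\phi+R-\partial.$$
With the policies $\pi^A,\pi^B$, we get $V^A=\sigma\phi=-V^B$ and hence $U^A=\phi=-U^B$. The mean drift vanishes at $\hat Z$.

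The quantity $R+\partial$ equals $2\partial\ge0$ at $\pi^A(s)$ and $0$ at $\pi^B(s)$. At every other action it is strictly below its value at $\pi^A(s)$. Thus $\pi^A$ is greedy for $\hat Q^A$, and symmetrically $\pi^B$ is greedy for $\hat Q^B$.

There is exactly one tie for each marked exit, and there are no other ties. It is between that exit and $\pi_0(s)$, in the table $i$ for which $\pi^i(s)=\pi_0(s)$.

### C.2 An invariant cone

Freeze the policies at $\pi^A,\pi^B$. The drift becomes $R+KZ-Z$. Here $K$ is the stochastic matrix that moves $(x,i)$ to $((s',\pi^{\overline{i'}}(s')),i')$ with probability $P(s'|x)$, with $i'$ as in B.2. Put $L=K-I$, and let $\mathcal R$ be the set of recurrent coordinates of $K$.

Every pair in $\mathcal R$ is used by one of the policies, so $R\ge0$ there. Since $\hat Z=R+K\hat Z$, it follows that $R=0$ on $\mathcal R$ and that $\hat Z$ is constant on each recurrent class of $K$.

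Let $\mathcal V$ be the space of vectors vanishing on $\mathcal R$. If $E_0=Z_0-\hat Z\in\mathcal V$, every sampled temporal difference on $\mathcal R$ is zero. The frozen recursion therefore satisfies
$$E_{k+1}=(I+B_kL)E_k+w_k,\qquad E_k,w_k\in\mathcal V.$$

Define
$$\mathcal O=\{E\in\mathcal V:\ LE<0\text{ outside }\mathcal R\}.$$
This cone is open in $\mathcal V$, and it contains the vector of expected hitting times of $\mathcal R$. Each stochastic matrix $I+B_kL$ preserves it, because
$$L(I+B_kL)E=(I-B_k+KB_k)LE\le(I-B_k)LE.$$

Every $E\in\mathcal O$ breaks the ties in favour of $\pi_0$. To see this, let $y$ and $y'$ be the tied coordinates of $\pi_0(s)$ and of the exit at $s$, both in table $i$. From $y$, the chain $K$ follows $\pi_0$ until the state returns to $s$. It is then in copy $i$, since return times are even when $\sigma=-1$. So it is at $y'$.

The coordinate $y'$ has positive reward and is thus transient. Hence $y$ is transient too. Stopping the chain at $y'$ gives
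$$E(y)-E(y')\ge-(LE)(y)>0.$$

Consequently there is $\eta_1>0$ such that $\pi^A,\pi^B$ are the unique greedy policies of $\hat Z+E$ whenever $E$ lies in $\mathcal O_1=\mathcal O\cap\{\|E\|<\eta_1\}$.

### C.3 Control of the noise

Choose $E_0\in\mathcal O_1$ and $\eta_2>0$ so that the ball of radius $\eta_2$ about $E_0$ in $\mathcal V$ lies in $\mathcal O_1$. Since $\|B_k\|<1/2$, the products $\Phi_k=(I+B_{k-1}L)\cdots(I+B_0L)$ are invertible, and their inverses preserve $\mathcal V$. We have
$$E_k=\Phi_k(E_0+N_k),\qquad N_k=\sum_{j<k}\Phi_{j+1}^{-1}w_j.$$
The matrix $\Phi_{j+1}$ is known before sample $j$, so $N_k$ is a martingale. While $\|N_k\|<\eta_2$, we have $E_k\in\mathcal O_1$, and the frozen recursion is the true one.

Take $c<c'<1/4$. By the strong law, $\sup_j(c\,d(x)j-c'n_j(x))$ is almost surely finite. Hence the event
$$\|B_j\|\le c'/(j+n_0)\quad\text{for all }j$$
has probability tending to one as $n_0\to\infty$.

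Stop $N$ when this bound first fails or $\|N_j\|\ge\eta_2$. Before that time, with deterministic constants independent of $n_0\ge1$,
$$\|\Phi_{j+1}^{-1}\|\le\prod_{m\le j}\Big(1-\frac{2c'}{m+n_0}\Big)^{-1}\le C\Big(\frac{j+n_0}{n_0}\Big)^{2c'},\qquad\|w_j\|\le\frac C{j+n_0}.$$
Since $4c'<1$, the squared increments sum to at most $C/n_0$. By Doob's inequality, the process is never stopped with probability tending to one. On that event $Z_k$ is bounded, so $g=0<g^*$. ∎

## Appendix D. Robustness of the failures

### D.1 Proof of Theorem 4.3

The gains of two disjoint classes are different linear functionals of the reward. So alternative 2 of Theorem 4.1 is possible only on finitely many hyperplanes. This proves part 1.

For part 2, take the example of Section 4.2 with $\sigma=-1$ and $\lambda=1$. Start both tables at $Q_0(s,a)=\psi(s)$, where $\psi(0)=-1$ and $\psi(\pm)=\mp1$. This is equivalent to starting from zero. Indeed, subtracting $\psi(s)$ from the tables and adding $\psi(s')-\psi(s)$ to the rewards preserves the recursion and all gains.

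Update the following groups in order, each sufficiently many times:

1. the return entries of both tables;
2. the idle entries of $Q^B$ only;
3. the go entries of both tables;
4. the work entries of both tables.

The idle entries of $Q^A$ already agree with $\hat Z$, and each group approaches its values in $\hat Z$. So a finite sample sequence of positive probability ends within $\eta/4$ of $\hat Z$. The endpoint is continuous in the rewards near $R$, because every target uses either unique maximizers or entries that still have equal initial values. Condition on this sequence.

Let $R'$ be close to $R$, and let $g'$ be the gain of the idle cycle under $R'$. Freeze the policies at those of $\hat Z$, with matrix $K$ as in C.2. Both recurrent classes of $K$ are copies of the idle cycle. Hence $\hat Z'+g'\mathbf 1=R'+K\hat Z'$ has a solution with $\hat Z'\to\hat Z$ as $R'\to R$.

The kernel is deterministic, so the frozen recursion decomposes as
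$$Z_k=\hat Z'+E_k+g'\Theta_k.$$
Here $E_k$ follows the frozen recursion with reward $0$, and its norm never increases. The process $\Theta_k$ follows it with reward $1$, starts from zero, and does not depend on $R'$.

Estimate (7) holds for $\Theta$ with its own running span, and (8) applies to $\pm(\Theta_k-t_k\mathbf 1)$. As after (10), this shows that $\Theta_k-t_k\mathbf 1$ is almost surely bounded.

So for all $R'$ close enough to $R$, we have $\sup_k\|\hat Z'+E_k-\hat Z\|<\eta/2$, and $|g'|\sup_k\operatorname{sp}(\Theta_k)<\eta/2$ with conditional probability at least $1/2$. On this event the greedy policies never change, and $g=g'<g^*$. ∎

### D.2 Proof of Proposition 4.4

Let $\kappa=m^{-2/3}$. Take states $0,1,\dots,m,\star$ and a large constant $\Lambda$.

- At $0$, the action $\mathrm{go}_j$ leads to $j$ with reward $0$, and *work* leads to $\star$ with reward $-\Lambda$.
- At $\star$, the only action leads to $0$ with reward $\Lambda+\kappa$.
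- At $j$, *idle* stays at $j$ with reward $0$, and *return* leads to $0$ with reward $-\Lambda$.

Then $g^*=\kappa/2$. Let $X_j^i$ be the largest initial entry of table $i$ among $\mathrm{go}_j$ and the two actions at $j$. Consider three events.

(a) No $j$ has both $X_j^A\ge1-3\kappa$ and $X_j^B\ge1-3\kappa$. This fails with probability at most $81m\kappa^2$.

(b) For each $i$, there is a $j$ at which idle is initially the unique greedy action of both tables and $Q_0^i(j,\text{idle})>1-\kappa$. For large $m$, this fails with probability at most $2(1-\kappa/4)^m$.

(c) By time $k_1$, the product of $1-\beta$ over the updates of each pair is at most $\kappa$.

Choose $m$ and then $k_1$ so that all three hold with probability at least $1-\varepsilon$. Put $p=\prod_{n<k_1}(1-c/(n_0+n))>0$.

For large $\Lambda$, induction up to time $k_1$ shows the following in both tables. All entries away from $\star$ are at most $1$, and $Q^i(\star)-\Lambda\le2-p\Lambda$. The work and return entries are negative once they have been updated. The entries of $\mathrm{go}_j$ and of idle at $j$ stay in $[0,X_j^i]$.

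The assertions about return, idle and go persist as long as the entries at $0$ are at most $1$. At the states in (b), the idle entries never change. So from time $k_1$ on, each table has a go entry above $1-2\kappa$.

We claim that, from time $k_1$ on,
$$Q^i(0,\text{work})<1-2\kappa,\qquad Q^i(\star)-\Lambda<1-2\kappa\qquad(i=A,B).$$
This holds at $k_1$. While it holds, table $\bar i$ selects some $\mathrm{go}_j$ with $X_j^{\bar i}>1-2\kappa$. By (a), $V^i(0)\le X_j^i<1-3\kappa$. The targets of both displayed quantities are then below $1-2\kappa$, which proves the claim by induction.

The idle entries thus remain bounded, and $g=0<g^*$. ∎
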